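# Exhaustiveness of the Identity Transformation in Marginal Coordinate Tests with Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet marginal coordinate test assesses a predictor through one conditional mean restriction and is therefore regarded as a first moment procedure. We study when this restriction is equivalent to conditional independence. For predictors following a normal scale mixture with finite mean, an active coordinate is detected, whatever the response, if it is adjacent to an inactive coordinate in the graph of the inverse scatter matrix. Any subset of the other active coordinates can be missed. For Gaussian predictors and a given active set, either the identity transformation is exhaustive for all responses or no finite family is. For arbitrary integrable predictors, conditioning on one simulated variable makes the identity exhaustive. We then quantify the equivalence for a fixed Gaussian design, a fixed Gaussian kernel, and a coordinate with an inactive neighbor. When the identity criterion is at most $\varepsilon$, the largest possible criterion has order $\varepsilon\log^{r-1}(1/\varepsilon)$ for a polynomial of degree $r$, $\varepsilon\exp\{\Theta(\sqrt{\log(1/\varepsilon)})\}$ for a sinusoid, and $1/\log(1/\varepsilon)$ for a slicing indicator. Sharp detection boundaries follow for polynomial and spline criteria.

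## 1 Introduction

When the response of a regression is a distribution, a matrix, or another random object, it is convenient to assess predictors without fitting a model for that response. For $X=(X_1,\ldots,X_p)^\top$ and a response $Y$ in a metric space, Chen, Qiu, Wang, and Yu (2026) proposed the Fréchet marginal coordinate test (FMCT) of
$$H_{0j}:\ Y\perp\!\!\!\perp X_j\mid X_{-j}.$$
Their criterion is indexed by a transformation $g$ of $X_j$. The primary test takes $g(x)=x$ and examines only whether
$$E(X_j\mid Y,X_{-j})=E(X_j\mid X_{-j}).\tag{1}$$
To recover every active predictor, they assume *coordinate exhaustiveness*: the chosen transformations must reveal each coordinate at which $H_{0j}$ fails. That condition involves the unknown law of the response. This paper asks when the predictor distribution and the position of the active set already force it to hold for the identity.

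Experience with sufficient dimension reduction suggests that they rarely do. Sliced inverse regression (Li, 1991), on which the coordinate test of Cook (2004) is built, misses symmetric dependence (Cook and Weisberg, 1991). Recent first moment methods share this limitation (Liu, Zhang, and Li, 2026). The usual remedies are higher moments or several transformations (Guo et al., 2024).

The literature on conditional independence testing draws a similar line. The generalised covariance measure (Shah and Peters, 2020), its weighted version (Scheidegger, Hörrmann, and Bühlmann, 2022), and the projected covariance measure (Lundborg et al., 2024) are linear in at least one of the two variables. The weighted version is known to have power against all alternatives when both variables are categorical. For continuous variables, omnibus kernel tests regress an infinite-dimensional embedding on the conditioning variables (Zhang et al., 2011); see Bergen, Sejdinovic, and Didelez (2026) for a recent comparison.

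Our starting point is that $X_{-j}$ contains the inactive predictors, and these act as instruments. Let $(X_1,X_2)$ be standard bivariate normal with correlation $\rho$, and let $Y=X_1^2$. Then $E(X_1\mid Y)=0$, but
$$\operatorname{Cov}(X_1,Y\mid X_2)=2\rho(1-\rho^2)X_2.$$
A calculation of this kind appears as an example in Scheidegger et al. (2022, Section 1.1.2). The mechanism is general: an inactive neighbor moves the conditional law of $X_j$ while leaving the law of $Y$ given $X_j$ and the other predictors unchanged. In the Gaussian case, the resulting identification argument combines Stein's identity with the completeness used in nonparametric instrumental regression (Newey and Powell, 2003). For scale mixtures we use a positivity argument instead.

The paper makes three contributions. First, for normal scale mixtures with finite mean, we characterize all possible pairs of active and detected sets by a graph condition. For Gaussian predictors, no finite family gives a distribution-free guarantee where the identity does not. Second, for any integrable predictor vector, one simulated conditioning variable makes (1) equivalent to $H_{0j}$. Third, for a fixed Gaussian design and kernel and a coordinate with an inactive neighbor, we compare the identity sharply with each of the four families suggested by Chen et al. (2026): polynomials, sinusoids, slicing indicators, and B-splines.

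Section 2 gives the population results, and Section 3 gives the quantitative comparison and its consequences for power. Section 4 contains examples and counterexamples, and Section 5 concludes. All proofs are in the Supplementary Material following the references.

## 2 Population characterization

### 2.1 Active and detected sets

Let $p\ge2$ and $E\|X\|<\infty$. For $E|g(X_j)|<\infty$, put
$$V_j^g=g(X_j)-E\{g(X_j)\mid X_{-j}\},\qquad \Lambda_j^g=E\{V_j^g\tilde V_j^g\,K(\Gamma_j,\tilde\Gamma_j)\},$$
where $\Gamma_j=(Y,X_{-j})$ and tildes denote an independent copy. We write $V_j$ and $\Lambda_j$ when $g$ is the identity. The following conditions are in force throughout.

**Assumption 1 (Response space and kernel).** The space $(\mathcal Y,d)$ is separable, is of negative type, and contains two distinct points $y_0,y_1$. The kernel $K$ is bounded, measurable, positive definite, and characteristic, and its reproducing kernel Hilbert space (RKHS) is separable.

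Under Assumption 1, $\Lambda_j^g\ge0$, with equality if and only if $E(V_j^g\mid Y,X_{-j})=0$ almost surely (Lai, Zhang, and Wang, 2021, Proposition 1; Chen et al., 2026, Section 2.1). For bounded Borel $f:\mathcal Y\to\mathbb R$, let $h_f(X)=E\{f(Y)\mid X\}$. Then
$$\Lambda_j^g=0\iff E\{V_j^g\,h_f(X)\mid X_{-j}\}=0\ \text{ a.s. for every such }f.\tag{2}$$
Likewise, $H_{0j}$ holds if and only if every $h_f(X)$ is almost surely a function of $X_{-j}$.

The active and detected sets are
$$\mathcal A=\{j:H_{0j}\text{ fails}\},\qquad \mathcal A_{\rm id}=\{j:\Lambda_j>0\}\subseteq\mathcal A.$$
A finite family is *exhaustive* if every $j\in\mathcal A$ has $\Lambda_j^g>0$ for some member $g$. A *binary* response is one taking only the values $y_0$ and $y_1$.

### 2.2 Inactive neighbors

**Assumption 2 (Normal scale mixture).** $X=\sqrt R\,G$, where $G\sim N_p(0,\Sigma)$, the matrix $\Sigma$ is positive definite, and $R>0$ is independent of $G$ with $E\sqrt R<\infty$.

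This covers the normal law and the multivariate $t$ law with more than one degree of freedom. Centering only simplifies notation. With $\Omega=\Sigma^{-1}$, call $j\ne k$ *neighbors* if $\Omega_{jk}\ne0$. For $A\subseteq\{1,\ldots,p\}$, define
$$\partial A=\{j\in A:\ j\text{ has a neighbor outside }A\}.$$

**Theorem 1.** *Suppose that Assumption 2 holds, and let $D\subseteq A\subseteq\{1,\ldots,p\}$. There is a response with $\mathcal A=A$ and $\mathcal A_{\rm id}=D$ if and only if*
$$\partial A\subseteq D.$$
*When such a response exists, it can be chosen binary.*

Thus, once a neighbor of $j$ is inactive, (1) is equivalent to $H_{0j}$. One need not know which neighbor it is, and no smoothness or asymmetry of the regression is required. The nuisance regression is linear, since $V_j=(\Omega X)_j/\Omega_{jj}$. The conclusion concerns the restriction (1) itself, so it applies to any test of that restriction.

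**Corollary 1.** *Suppose that Assumption 2 holds.*

*(i) The identity is exhaustive for every response with active set $A$ if and only if $\partial A=A$.*

*(ii) The identity is exhaustive for every response with at most $m$ active predictors if and only if every coordinate has at least $m$ neighbors.*

*(iii) The missed set $\mathcal A\setminus\mathcal A_{\rm id}$ is a union of connected components of the graph left after deleting $\mathcal A_{\rm id}$.*

For Lebesgue almost every $\Sigma$, the graph is complete. A single inactive predictor then makes the identity exhaustive. In the Gaussian case, the remaining configurations cannot be repaired by adding finitely many transformations.

**Proposition 1.** *Let $X\sim N_p(0,\Sigma)$ with $\Sigma$ positive definite, and let $j\in A\setminus\partial A$. For any $g_1,\ldots,g_m$ with $E|g_q(X_j)|<\infty$, there is a binary response with active set $A$ and $\Lambda_j^{g_1}=\cdots=\Lambda_j^{g_m}=0$.*

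### 2.3 A simulated inactive predictor

If the design supplies no inactive neighbor, one can be generated. Fix $\tau>0$ and set
$$X_0=X_1+\cdots+X_p+\xi,\qquad \xi\sim N(0,\tau^2)\text{ independent of }(X,Y).$$

**Theorem 2.** *For any law of $(X,Y)$ with $E\|X\|<\infty$ and any $j\in\{1,\ldots,p\}$, the hypothesis $H_{0j}$ holds if and only if*
$$E(X_j\mid Y,X_{-j},X_0)=E(X_j\mid X_{-j},X_0)\quad\text{a.s.}$$

The identity is therefore exhaustive for the augmented vector, even if all original predictors are active or some are discrete. The proof is the exponential family calculation behind Tweedie's formula (Efron, 2011), and conditioning on a noisy copy is familiar from data fission (Leiner et al., 2025). For Gaussian $X$, the new nuisance regression is still linear. In general it encodes the whole conditional law of $X_j$, so it may be difficult to estimate.

## 3 The cost of the identity specification

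### 3.1 Comparison with other transformations

Exhaustiveness says that $\Lambda_j$ is positive but not how small it may be. We now bound the other criteria in terms of $\Lambda_j$, uniformly over responses.

**Assumption 3 (Gaussian design and kernel).** $X\sim N_p(0,\Sigma)$ with $\Sigma$ positive definite, the coordinate $j$ has at least one neighbor, and, for fixed $\sigma,\ell>0$,
$$K\{(y,z),(y',z')\}=\exp\{-d(y,y')/\sigma-\|z-z'\|^2/(2\ell^2)\}.$$

This is the kernel used in the experiments of Chen et al. (2026), with its bandwidths held fixed. Let $\mathcal P_j$ be the set of all conditional laws of $Y$ given $X$ under which some neighbor of $j$ is inactive. Define
$$\Delta_g(\varepsilon)=\sup\{\Lambda_j^g:\ \text{the law is in }\mathcal P_j\text{ and }\Lambda_j\le\varepsilon\}.$$
A *spline of regularity $r\ge0$* is a bounded, nonconstant, piecewise polynomial function with finitely many knots whose lowest discontinuous derivative has order $r$. Slicing indicators have regularity $0$. B-splines of degree $r$ with simple knots have regularity $r$.

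**Theorem 3.** *Suppose that Assumption 3 holds, and let $L=\log(1/\varepsilon)$. As $\varepsilon\downarrow0$:*

*(i) if $g$ is a polynomial of degree $r\ge1$, then $\Delta_g(\varepsilon)\asymp\varepsilon L^{r-1}$;*

*(ii) if $g(x)=\cos(tx+\vartheta)$ with $t\neq0$, then $\log\{\Delta_g(\varepsilon)/\varepsilon\}\asymp\sqrt L$;*

*(iii) if $g$ is a spline of regularity $r$, then $\Delta_g(\varepsilon)\asymp L^{-(r+1)}$.*

*The constants may depend on $p$, $\Sigma$, $K$, and $g$. The lower bounds are attained by binary responses depending on $X_j$ alone.*

A fixed polynomial family can exceed the identity criterion only by a logarithmic factor. A slicing indicator can retain a signal of order $1/L$ when the identity retains only $e^{-L}$. These statements concern a fixed design, and they are not uniform as the partial correlations of $X_j$ approach zero.

The identity also controls the omnibus criterion
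$$\bar\Lambda_j=\int\big(\Lambda_j^{\cos(t\,\cdot)}+\Lambda_j^{\sin(t\,\cdot)}\big)\,N(0,\ell^{-2})(dt).$$
This is the population criterion obtained by residualizing a Gaussian kernel embedding of $X_j$, as in Zhang et al. (2011).

**Corollary 2.** *Under Assumption 3, there are $C,\theta>0$ such that $\bar\Lambda_j\le C\Lambda_j^\theta$ for every law in $\mathcal P_j$.*

### 3.2 Detection boundaries

We apply these bounds to Algorithm 1 of Chen et al. (2026). Estimate $E(X_j\mid X_{-j})$ by least squares from $n_1$ unlabeled observations. With the resulting residuals on $n$ independent labeled observations, compute
$$W_n=\frac1{n-1}\sum_{i\ne i'}\hat V_j^{(i)}\hat V_j^{(i')}K(\Gamma_j^{(i)},\Gamma_j^{(i')}).$$
A bootstrap draw $W_n^*$ multiplies the residuals by independent, identically distributed variables with mean zero, variance one, and finite fourth moment. The test rejects if at most a fraction $\alpha\in(0,1)$ of $B$ draws are at least $W_n$.

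**Corollary 3.** *Suppose that Assumption 3 holds, $n,B\to\infty$, and $n/n_1\to0$. Put*
$$\delta_n=\begin{cases}n^{-1}(\log n)^{r-1}&\text{if }g\text{ is a polynomial of degree }r\ge2,\\ (\log n)^{-(r+1)}&\text{if }g\text{ is a spline of regularity }r.\end{cases}$$

*(i) Along every sequence in $\mathcal P_j$ with $\Lambda_j^g/\delta_n\to\infty$, the identity test rejects with probability tending to one.*

*(ii) For every positive sequence $\delta_n'=o(\delta_n)$, there is a sequence in $\mathcal P_j$ with $\Lambda_j^g\ge\delta_n'$ for all large $n$ along which its rejection probability tends to $\alpha$.*

For example, within $\mathcal P_j$ the identity test detects all second moment alternatives with $\Lambda_j^{x^2}\gg(\log n)/n$, although it never uses $X_j^2$. The logarithm cannot be removed.

## 4 Examples

**Example 1 (Autoregressive designs).** For Gaussian predictors with $\Sigma_{jk}=\rho^{|j-k|}$ and $0<|\rho|<1$, the graph is a path. In Example 6 of Chen et al. (2026), $p=20$ and $A=\{1,3,20\}$. Here $\partial A=A$, so the identity is exhaustive for every response with that active set. In their Examples 1 and 2, $A=\{1,2,3,4\}$ and $\partial A=\{4\}$. Other responses with this active set can hide any subset of $\{1,2,3\}$, but never the fourth coordinate.

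The next two examples show that Assumption 2 cannot be replaced by a Gaussian copula or by ellipticity alone. In both, $X_1$ is active, and $X_2$ is inactive and correlated with $X_1$.

**Example 2 (Lognormal predictors).** Let $X=(e^{G_1},e^{G_2})$, where $G$ is a correlated bivariate normal vector with $s^2=\operatorname{Var}(G_1\mid G_2)>0$. Take
$$P(Y=y_1\mid X)=\{1+\sin(2\pi G_1/s^2)\}/2.$$
Tilting the conditional law of $G_1$ by $X_1^r$ shifts its mean by $rs^2$, which is a period of this function for integer $r$. By (2), $\Lambda_1^g=0$ for every polynomial $g$. This is the classical perturbation behind the moment indeterminacy of the lognormal law (Heyde, 1963).

**Example 3 (A uniform ellipse).** Let $(U_1,U_2)$ be uniform on the unit disc. Set $X_2=U_1$ and $X_1=(U_1+\sqrt5\,U_2)/\sqrt6$, so that $V_1$ is proportional to $U_2$. Given $U_1=w$, the variable $U_2$ is symmetric, with second and fourth moments $(1-w^2)/3$ and $(1-w^2)^2/5$. Hence
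$$E(U_2X_1^3\mid U_1=w)=\sqrt{5/6}\,(1-w^2)/6=\tfrac12E(U_2X_1\mid U_1=w).$$
The binary response with $P(Y=y_1\mid X)=\frac12+X_1^3-\frac12X_1$ therefore has $\Lambda_1=0$.

## 5 Conclusion

Under a normal scale mixture with finite mean, the identity specification of FMCT targets full conditional independence at every coordinate with an inactive neighbor. One simulated predictor gives the same equivalence for any integrable design. For a fixed Gaussian design and kernel, at coordinates with an inactive neighbor, polynomials add only logarithmic factors to the population signal, whereas slicing and splines can add much more.

Two questions remain open here. One is which margins preserve Theorem 1 under a Gaussian copula. The other is how the constants in Theorem 3 behave when $p$ grows.

## References

Bergen, L., Sejdinovic, D., and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.

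Chen, J., Qiu, R., Wang, R., and Yu, Z. (2026). Marginal coordinate test for Fréchet regression with random objects. arXiv preprint, August 2026.

Cook, R. D. (2004). Testing predictor contributions in sufficient dimension reduction. *Ann. Statist.* 32, 1062–1092.

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* 86, 328–332.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 1602–1614.

Guo, X., Li, R., Zhang, Z., and Zou, C. (2024). Model-free statistical inference on high-dimensional data. *J. Amer. Statist. Assoc.*

Heyde, C. C. (1963). On a property of the lognormal distribution. *J. R. Stat. Soc. B* 25, 392–393.

John, F. (1960). Continuous dependence on data for solutions of partial differential equations with a prescribed bound. *Comm. Pure Appl. Math.* 13, 551–585.

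Lai, T., Zhang, Z., and Wang, Y. (2021). A kernel-based measure for conditional mean dependence. *Comput. Statist. Data Anal.* 160, 107246.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120, 135–146.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Liu, J., Zhang, Y., and Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Lundborg, A. R., Kim, I., Shah, R. D., and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52, 2851–2878.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

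Scheidegger, C., Hörrmann, J., and Bühlmann, P. (2022). The weighted generalised covariance measure. *J. Mach. Learn. Res.* 23(273).

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Zhang, K., Peters, J., Janzing, D., and Schölkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. *Proc. UAI*, 804–813.

---

# Supplementary Material

## A Proofs for Section 2

### A.1 Proof of Theorem 1

*Necessity.* Let $k$ be an inactive neighbor of $j$, and suppose that $\Lambda_j=0$. We show that $j$ is inactive. Fix a bounded $f$, and choose a bounded Borel version of $h_f$ that does not depend on $x_k$.

Condition on all predictors other than $X_j$ and $X_k$. Let $\pi$ be the conditional law of $R$. For almost every conditioning value, $\int\sqrt v\,\pi(dv)<\infty$. Center and rescale $X_j$ and $X_k$ separately, changing the sign of the latter if necessary. Their conditional density becomes $\int\varphi_v(x,w)\pi(dv)$, where $\varphi_v$ is the centered bivariate normal density with both variances equal to $v$ and correlation
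$$\rho=|\Omega_{jk}|/(\Omega_{jj}\Omega_{kk})^{1/2}\in(0,1).$$
In these coordinates, $h_f$ is a bounded function $h(x)$, and $V_j$ is a positive multiple of $x-\rho w$.

Since $(x-\rho w)\varphi_v=-(1-\rho^2)v\,\partial_x\varphi_v$, condition (2) gives
$$\iint h(x)\,v\,\partial_x\varphi_v(x,w)\,dx\,\pi(dv)=0\quad\text{for a.e. }w.\tag{3}$$
By scaling, $v\|\partial_x\varphi_v\|_{L^1(\mathbb R^2)}=c\sqrt v$ and $v\|\partial_x\partial_w\varphi_v\|_{L^1(\mathbb R^2)}=c'$, with $c$ and $c'$ independent of $v$. Fubini's theorem shows that the left side of (3) has the integrable weak derivative
$$\Xi(w)=\iint h(x)\,v\,\partial_x\partial_w\varphi_v(x,w)\,dx\,\pi(dv).$$
Thus $\Xi=0$ almost everywhere.

We now integrate $\Xi$ against the same function $h$. Let $a_m(v)$ be the coefficients of $h(\sqrt v\,\cdot)$ in the orthonormal Hermite basis. Mehler's formula gives
$$\iint h(x)h(w)\varphi_v\,dx\,dw=\sum_{m\ge0}\rho^ma_m(v)^2.$$
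Also $v\,\partial_x\partial_w\varphi_v=\partial_\rho\varphi_v$ (Plackett, 1954). Therefore
$$0=\int h(w)\Xi(w)\,dw=\int\sum_{m\ge1}m\rho^{m-1}a_m(v)^2\,\pi(dv).$$
All terms are nonnegative, so there is a $v$ with $a_m(v)=0$ for all $m\ge1$. Hence $h$ is constant almost everywhere. This holds for almost every conditioning value and for each $f$, which proves $H_{0j}$.

*Sufficiency.* Suppose that $\partial A\subseteq D\subseteq A$, and put $U=A\setminus D$. Define
$$q(x)=(\Omega x)_U^\top\,\Omega_{UU}^{-1}\,(\Omega x)_U,$$
with $q=0$ if $U$ is empty. Every neighbor of an element of $U$ lies in $A$, so $q$ depends only on $x_A$.

Completing the square shows that $q(x)$ differs from $x^\top\Omega x$ by a function of $x_{-U}$. Consequently, for $j\in U$, $q(X)$ equals $\Omega_{jj}V_j^2$ plus a function of $X_{-j}$. For $\delta\in(0,1)$, let $Y$ be binary with
$$P(Y=y_1\mid X)=h(X)=\frac12+\frac14\Big\{\delta e^{-q(X)}+\frac1p\sum_{i\in D}\tanh X_i\Big\}.$$

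Coordinates outside $A$ are inactive. For $j\in U$ and fixed $X_{-j}$, the function $h$ is nonconstant and even in $V_j$, whose conditional law is symmetric with a positive density. Thus $j$ is active, and $\Lambda_j=0$ by (2). For $j\in D$,
$$E\{V_jh(X)\}=\frac1{4p}E\{\operatorname{Cov}(X_j,\tanh X_j\mid X_{-j})\}+O(\delta).$$
This is positive for small $\delta$, so $j$ is detected and hence active. ∎

### A.2 Proofs of Corollary 1 and Proposition 1

Part (i) of Corollary 1 is immediate from Theorem 1.

For (ii), suppose that every coordinate has at least $m$ neighbors and $|A|\le m$. At most $m-1$ neighbors of $j\in A$ lie in $A$, so $\partial A=A$. If instead some $j$ has fewer than $m$ neighbors, let $A$ consist of $j$ and its neighbors. Then $|A|\le m$ and $j\notin\partial A$.

For (iii), every neighbor of a missed coordinate is active by Theorem 1, and is therefore either missed or detected. ∎

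For Proposition 1, the conditional density $\varphi(x_j\mid x_{-j})$ depends only on $x_A$. Each $g_q$ is locally integrable. By linear algebra, there is a nonzero step function $\chi$ supported on $[0,1]$ that is orthogonal to $1,g_1,\ldots,g_m$ under Lebesgue measure. For small $\delta>0$,
$$h(x)=\frac12+\delta\,\frac{\chi(x_j)}{\varphi(x_j\mid x_{-j})}\prod_{i\in A\setminus\{j\}}1_{[0,1]}(x_i)$$
takes values in $[0,1]$. The function $h-1/2$ is nonzero on a set of positive measure and vanishes whenever some $x_i$, $i\in A$, leaves $[0,1]$. The binary response with success probability $h$ thus has active set exactly $A$. Orthogonality gives $E\{V_j^{g_q}h(X)\mid X_{-j}\}=0$, and (2) applies. ∎

### A.3 Proof of Theorem 2

Let $\nu_z$ be the conditional law of $X_j$ given $X_{-j}=z$, and put $\eta=(X_0-\sum_{i\ne j}z_i)/\tau^2$. Given $X_{-j}=z$, the variable $\eta$ has a positive density. By Bayes' formula, the law of $X_j$ given $X_{-j}=z$ and $X_0$ is
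$$\nu_{z,\eta}(dx)\propto\exp\{\eta x-x^2/(2\tau^2)\}\,\nu_z(dx).$$
Moreover, $E\{f(Y)\mid X,X_0\}=h_f(X)$. As in (2), the conditional mean restriction in the theorem says that, for each $f$, the functions $x$ and $h_f(x,z)$ are uncorrelated under $\nu_{z,\eta}$ for almost every $(z,\eta)$. This is immediate under $H_{0j}$.

Conversely, their covariance equals the derivative in $\eta$ of the smooth function $\int h_f(x,z)\,\nu_{z,\eta}(dx)$. If the covariance vanishes almost everywhere, this function is a constant $c(z)$. Then
$$\int e^{\eta x}\{h_f(x,z)-c(z)\}e^{-x^2/(2\tau^2)}\,\nu_z(dx)=0\quad\text{for all }\eta.$$
Uniqueness of the Laplace transform gives $h_f(\cdot,z)=c(z)$ almost everywhere under $\nu_z$. Hence $H_{0j}$ holds. ∎

## B Proofs for Section 3

Constants $c,C>0$ may change from line to line. They never depend on the law of the response.

### B.1 A Fourier representation

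Write $Z=X_{-j}$ and $X_j=\beta^\top Z+V$, where $V=V_j\sim N(0,s^2)$ is independent of $Z$. Here $s^2=1/\Omega_{jj}$, and $\beta\ne0$ because $j$ has a neighbor. Let
$$S=\operatorname{Cov}(Z),\qquad Q(\omega)=\omega^\top S\omega,\qquad \gamma=N(0,\ell^{-2}I_{p-1}).$$
Let $\Psi(y)$ be the feature map of $\exp(-d/\sigma)$ in its complexified RKHS, so that $\|\Psi(y)\|=1$. Define
$$u_g(\omega)=E\{V_j^g\,\Psi(Y)e^{i\omega^\top Z}\},\qquad \|u_g\|_\gamma^2=\int\|u_g(\omega)\|^2\,\gamma(d\omega),$$
and write $u$ for $u_g$ when $g$ is the identity.

The characteristic function of $\gamma$ is the predictor factor of $K$. Thus $\Lambda_j^g=\|u_g\|_\gamma^2$ for real $g$. The map $g\mapsto u_g$ is complex linear and annihilates constants. We also have $\|u_g(\omega)\|\le2E|g(X_j)|$ and $\|u(\omega)\|\le s$. Put $\chi_t(x)=e^{itx}$.

**Lemma 1.** *If $k$ is an inactive neighbor of $j$, there is $b\in\mathbb R^{p-1}$, depending only on $\Sigma,j,k$, such that, with $\omega'=\omega+t\beta$,*
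$$u_{\chi_t}(\omega)=ie^{-t^2s^2/2}\int_0^te^{\{Q(\omega'+\tau b)-Q(\omega')\}/2}\,u(\omega'+\tau b)\,d\tau.\tag{4}$$

*Proof.* For $\zeta\in\mathbb R^p$, define
$$M(\zeta)=e^{\zeta^\top\Sigma\zeta/2}E\{\Psi(Y)e^{i\zeta^\top X}\}.$$
Let $e_k$ be the $k$th unit vector. The normal variable $(\Omega X)_k$ is independent of $X_{-k}$. Since $k$ is inactive, it is independent of $(Y,X_{-k})$. Writing $\zeta=\zeta^0+a\,\Omega e_k$ with $\zeta^0_k=0$, we obtain $M(\zeta)=M(\zeta^0)$. Thus $M$ is invariant under translation along $\Omega e_k$.

Identify $\mathbb R^{p-1}$ with the vectors whose $j$th entry is zero. Put $v=e_j-\beta$, so that $v^\top X=V$, and put $b=v-\Omega e_k/\Omega_{jk}$. The $j$th entry of $b$ is zero, and
$$M(\omega+\tau b)=M(\omega+\tau v)=e^{Q(\omega)/2+\tau^2s^2/2}E\{\Psi(Y)e^{i\omega^\top Z+i\tau V}\}.$$
Differentiating at $\tau=0$ gives $\partial_bM(\omega)=ie^{Q(\omega)/2}u(\omega)$. Since $V_j^{\chi_t}=e^{it\beta^\top Z}(e^{itV}-e^{-t^2s^2/2})$, the same display gives
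$$u_{\chi_t}(\omega)=e^{-t^2s^2/2-Q(\omega')/2}\{M(\omega'+tb)-M(\omega')\}.$$
Integrating $\partial_bM$ along the segment proves (4). ∎

There are finitely many choices of $k$, so the bounds below are uniform over $\mathcal P_j$.

**Lemma 2.** *For every law in $\mathcal P_j$ with $\Lambda_j\le\varepsilon$, every $t\in\mathbb R$, and every $\lambda\ge2$,*
$$\|u_{\chi_t}\|_\gamma^2\le Ct^2\,\varepsilon^{1-1/\lambda}e^{C\lambda t^2}.\tag{5}$$

*Proof.* Apply the Cauchy–Schwarz inequality to (4), and change variables to $\omega+t\beta+\tau b$. Both the exponent in (4) and the logarithm of the resulting Gaussian density ratio are at most $C(t^2+|t|\,\|\omega\|)$ in the new variable. Hence
$$\|u_{\chi_t}\|_\gamma^2\le t^2e^{Ct^2}\int e^{C|t|\|\omega\|}\|u(\omega)\|^2\,\gamma(d\omega).$$
Apply Hölder's inequality with exponents $\lambda$ and $\lambda/(\lambda-1)$. The bounds $\int e^{a\|\omega\|}d\gamma\le Ce^{Ca^2}$ and $\|u(\omega)\|\le s$ give (5). ∎

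### B.2 Upper bounds in Theorem 3

Assume that $\Lambda_j\le\varepsilon$, with $\varepsilon$ small. For polynomials and splines we split at a frequency depending on $\varepsilon$, a standard device for ill-posed problems with a prescribed bound (John, 1960).

*Polynomials.* Substituting $\tau=ta$ in (4) gives
$$u_{\chi_t}(\omega)=it\int_0^1\exp\{ta\,b^\top S\omega+t^2c(a)\}\,u\{\omega+t(\beta+ab)\}\,da,$$
where $c(a)$ is a polynomial in $a$. Differentiate $r$ times at $t=0$. One derivative must fall on the leading factor $t$. Each of the others produces at most one factor of $\omega$ or one derivative of $u$. For a polynomial $g$ of degree $r$, it follows that $u_g$ is a fixed linear combination of terms $\omega^{\mathbf a}\partial^{\mathbf b}u$ with $|\mathbf a|+|\mathbf b|\le r-1$.

Let $u=\sum_mu^{(m)}$ be the decomposition by Hermite degree in $L^2(\gamma)$. Coordinate multiplications and derivatives are linear combinations of the Hermite raising and lowering operators. These shift the degree by one and have norm at most $\sqrt{m+1}$ on degree $m$. Therefore
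$$\Lambda_j^g\le C\sum_{m\ge0}(1+m)^{r-1}\|u^{(m)}\|_\gamma^2.\tag{6}$$

The degree $m$ component of $\omega\mapsto e^{i\omega^\top z}$ has squared norm $e^{-\lambda_z}\lambda_z^m/m!$, where $\lambda_z=\|z\|^2/\ell^2$. The triangle and Cauchy–Schwarz inequalities give $\|u^{(m)}\|_\gamma^2\le s^2E(e^{-\lambda_Z}\lambda_Z^m/m!)$. For a sufficiently small fixed $\delta>0$, we conclude that
$$\sum_me^{\delta m}\|u^{(m)}\|_\gamma^2\le s^2E\exp\{(e^\delta-1)\|Z\|^2/\ell^2\}\le C.$$
Splitting (6) at $m=N$ yields $\Lambda_j^g\le C(1+N)^{r-1}\varepsilon+Ce^{-\delta N/2}$. Take $N=2L/\delta$.

*Sinusoids.* The function $g$ is a linear combination of $\chi_t$ and $\chi_{-t}$. Taking $\lambda=\sqrt L$ in (5) gives $\Lambda_j^g\le C\varepsilon e^{C\sqrt L}$.

*Splines.* The distributional derivatives $g'$ and $g^{(r+1)}$ are finite measures with compact support. Choose a real Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $g_T$ be the convolution of $g$ with $T\psi(T\cdot)$.

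The function $\psi$ integrates to one and has vanishing moments of every positive order. Taylor's formula in $L^1$ therefore gives $\|g-g_T\|_{L^1(\mathbb R)}\le CT^{-r-1}$. Since $X_j$ has a bounded density,
$$\|u_{g-g_T}\|_\gamma\le CT^{-r-1}.$$
The Fourier transform of $g_T'$ is supported in $[-T,T]$ and is bounded uniformly in $T$. Thus
$$g_T(x)=g_T(0)+\int_{-T}^T\beta_T(t)\,\frac{\chi_t(x)-1}{it}\,dt$$
for some function $\beta_T$ with $|\beta_T|\le C$. By (5) with $\lambda=2$,
$$\|u_{g_T}\|_\gamma\le CT\varepsilon^{1/4}e^{CT^2}.$$
For $T=c\sqrt L$ with $c$ small, the last bound is $O(\varepsilon^{1/8})$. Hence $\Lambda_j^g\le CL^{-(r+1)}$. ∎

### B.3 Lower bounds in Theorem 3

For $|a|\le1$, consider the binary response with $P(Y=y_1\mid X)=\{1+a(X_j)\}/2$. It belongs to $\mathcal P_j$. Denoting its criteria by $\Lambda_j^g[a]$, we have
$$\Lambda_j^g[a]=c_0\int\big|E\{V_j^ga(X_j)e^{i\omega^\top Z}\}\big|^2\gamma(d\omega),\qquad c_0=\|\Psi(y_1)-\Psi(y_0)\|^2/4>0.$$
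Set $w_g(\omega,N)=E\{V_j^ge^{iNX_j+i\omega^\top Z}\}$. The parallelogram law and the symmetry of $\gamma$ give
$$I_g(N):=\Lambda_j^g[\cos(N\cdot)]+\Lambda_j^g[\sin(N\cdot)]=c_0\int|w_g(\omega,N)|^2\gamma(d\omega).$$
Choosing the better of these two responses shows that
$$I_{\rm id}(N)\le\varepsilon\quad\Longrightarrow\quad\Delta_g(\varepsilon)\ge I_g(N)/2.\tag{7}$$

For a polynomial or sinusoid $g$, let $F(z)=Eg(z+X_j)$ for complex $z$. The Gaussian shift formula is
$$E\{g(X_j)e^{i\zeta^\top X}\}=e^{-\zeta^\top\Sigma\zeta/2}F\{i(\Sigma\zeta)_j\}.$$
Apply it to both terms of $V_j^g$. With $\omega'=\omega+N\beta$ and $\nu=\beta^\top S\omega'$, we obtain
$$w_g(\omega,N)=e^{-N^2s^2/2-Q(\omega')/2}\{F(i\nu+iNs^2)-F(i\nu)\}.\tag{8}$$
For the identity, the expression in braces is $iNs^2$. A Gaussian integral then gives
$$I_{\rm id}(N)=c_1N^2e^{-\kappa N^2}$$
for constants $c_1>0$ and $\kappa\ge s^2$. For small $\varepsilon$, let $T$ be the larger positive root of $I_{\rm id}(T)=\varepsilon$. Then $T\sim\sqrt{L/\kappa}$, and $I_{\rm id}(N)\le\varepsilon$ for all $N\ge T$.

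Under the probability measure proportional to $e^{-Q(\omega+N\beta)}\gamma(d\omega)$, the variable $\nu$ is normal. Its variance does not depend on $N$, and its mean is $m_0N$, where
$$m_0=\ell^2\beta^\top S(2S+\ell^2I)^{-1}\beta>0.$$
Writing $E_N$ for expectation under this measure, (8) gives
$$\frac{I_g(N)}{I_{\rm id}(N)}=\frac{E_N|F(i\nu+iNs^2)-F(i\nu)|^2}{N^2s^4}.\tag{9}$$
We bound (9) below on the event that $\nu$ is within one standard deviation of $m_0N$. This event has a fixed positive probability.

*Polynomials.* The polynomial $F$ has the same leading term as $g$. On the stated event, $N^{-r}|F(i\nu+iNs^2)-F(i\nu)|$ converges uniformly to a positive multiple of $(m_0+s^2)^r-m_0^r$. Thus (9) is at least $cN^{2r-2}$ for large $N$. Taking $N=T$ in (7) gives $\Delta_g(\varepsilon)\ge c\varepsilon L^{r-1}$.

*Sinusoids.* Here $F$ is a positive multiple of $g$, so $|F(iy)|\sim ce^{|t|y}$ as $y\to\infty$. Thus (9) is at least $e^{cN}$ for large $N$. Taking $N=T$ gives $\Delta_g(\varepsilon)\ge\varepsilon e^{c\sqrt L}$.

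*Splines.* Given $X_j$, the variable $\omega^\top Z$ is normal with mean $\lambda(\omega)X_j$ and variance $\varsigma^2(\omega)$. Both $\lambda$ and $\varsigma$ are bounded on $\|\omega\|\le1$. Put $J(N)=E\{g(X_j)e^{iNX_j}\}$. Since $g$ is bounded and $V$ is independent of $Z$,
$$w_g(\omega,N)=e^{-\varsigma^2(\omega)/2}J\{N+\lambda(\omega)\}+O(e^{-N^2s^2/2}).$$
Repeated integration by parts gives
$$J(N)=(i/N)^{r+1}\sum_lb_le^{iNt_l}+O(N^{-r-2}).$$
Here the $t_l$ are the distinct knots, and $b_l$ is the jump of $g^{(r)}$ at $t_l$ multiplied by the density of $X_j$ there. At least one $b_l$ is nonzero. Uniformly in $\lambda$,
$$\frac1T\int_T^{2T}\Big|\sum_lb_le^{i(N+\lambda)t_l}\Big|^2dN=\sum_lb_l^2+O(T^{-1}).$$
Integrating over $\|\omega\|\le1$ shows that the average of $I_g$ over $[T,2T]$ is at least $cT^{-2r-2}$. Some $N\in[T,2T]$ satisfies the same bound, and (7) gives $\Delta_g(\varepsilon)\ge cL^{-(r+1)}$. ∎

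### B.4 Proof of Corollary 2

The integrand defining $\bar\Lambda_j$ equals $\|u_{\chi_t}\|_\gamma^2$. It is at most one because $E|V_j^{\chi_t}|^2\le1$.

Suppose that $\Lambda_j\le\varepsilon$ with $\varepsilon$ small. By (5) with $\lambda=2$, the integrand is at most $C\varepsilon^{1/4}$ on $|t|\le c\sqrt L$, for a small fixed $c$. The complementary set has Gaussian measure at most $2\varepsilon^{c^2\ell^2/2}$. This proves the claim for small $\Lambda_j$, including zero, with $\theta=\min(1/4,c^2\ell^2/2)$. The bound $\bar\Lambda_j\le1$ covers the remaining values. ∎

### B.5 Proof of Corollary 3

Let $\mu=E\{V K(\Gamma_j,\cdot)\}$, so that $\Lambda_j=\|\mu\|^2$. The least squares prediction error has root mean square $O_P(n_1^{-1/2})$, and its law does not depend on the response.

*Part (i).* Theorem 3 gives $\Delta_g(C/n)=O(\delta_n)$ for every fixed $C$. Hence $\Lambda_j^g/\delta_n\to\infty$ forces $n\Lambda_j\to\infty$.

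Condition on the unlabeled sample. Let $\hat\mu$ be the conditional mean of $\hat V_jK(\Gamma_j,\cdot)$, and let $\hat s^2$ be the conditional second moment of $\hat V_j$. Then $\|\hat\mu-\mu\|=O_P(n_1^{-1/2})$ and $\hat s^2=O_P(1)$. In particular, $n\|\hat\mu\|^2\to\infty$ in probability.

The statistic $W_n$ has conditional mean $n\|\hat\mu\|^2$. By the variance formula for U-statistics, its conditional variance is at most $4\hat s^2n\|\hat\mu\|^2+4\hat s^4$. Thus $W_n\to\infty$ in probability. The conditional second moment of $W_n^*$ is at most $4\hat s^4$, so $W_n^*=O_P(1)$. The expected bootstrap p-value equals $P(W_n^*\ge W_n)$ and therefore tends to zero.

*Part (ii).* We use Theorem 5(3) of Chen et al. (2026). Under Assumption 1 and the stated multiplier conditions, it shows that the rejection probability tends to $\alpha$ along a sequence of laws satisfying the following.

- The mean element is $\mu=\varrho_nh+o(\varrho_n)$ for a fixed $h\ne0$, with $\varrho_n\downarrow0$ and $\sqrt n\varrho_n\to0$.
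- The elements $VK(\Gamma_j,\cdot)$ have uniformly bounded fourth moments, and their covariance operators converge in trace norm.
- The root mean square nuisance error is $O_P(a_{n_1})$, with $\sqrt n\,a_{n_1}\to0$.
- The centered weighted chi-square law determined by the limiting covariance has a unique $(1-\alpha)$-quantile, at which its distribution function is continuous.

Since $n\delta_n\to\infty$, we can choose $\eta_n\downarrow0$ so slowly that
$$\eta_n\ge n^{-1/4},\qquad \eta_n^2n\delta_n\to\infty,\qquad \eta_n^4\delta_n/\delta_n'\to\infty.$$
Put $\varepsilon_n=\eta_n^4/n$ and $\varrho_n=\eta_n/\sqrt n$. Section B.3 supplies sinusoids $a_n$ with frequencies $N_n\to\infty$ such that $\Lambda_j[a_n]\le\varepsilon_n$ and $\Lambda_j^g[a_n]\ge c\eta_n^4\delta_n$.

Use the binary response associated with $a=(a_n+\varrho_n\tanh)/2$. The map $a\mapsto(\Lambda_j^g[a])^{1/2}$ is a seminorm, so
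$$(\Lambda_j^g[a])^{1/2}\ge c\eta_n^2\sqrt{\delta_n}-C\varrho_n\ge\sqrt{\delta_n'}$$
for large $n$.

It remains to verify the four conditions. The mean element is linear in $a$, and $\sqrt{\varepsilon_n}=o(\varrho_n)$. Hence $\mu=\varrho_nh+o(\varrho_n)$, where $h\ne0$ because $E(V\tanh X_j)>0$. The fourth moments equal $3s^4$, and the nuisance condition follows from $n/n_1\to0$.

The second moment operator of $VK(\Gamma_j,\cdot)$ differs from its value at $a=0$, in trace norm, by at most
$$E\big|E\{V^2a(X_j)\mid Z\}\big|=O(N_n^2e^{-N_n^2s^2/2}+\varrho_n)\to0.$$
Since $\mu\to0$, the covariance operators converge in trace norm. The limit has trace $s^2>0$. Its weighted chi-square law is therefore continuous with an interval as its support, which gives the quantile condition. ∎
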